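# THE CHERNOFF BOUND FOR REPEATED DECISIONS ON A GROWING QUANTUM SAMPLE

Claude

*Autonomous unpublished manuscript*

Copies of one of two nonorthogonal states on a finite-dimensional Hilbert space arrive one at a time. A statistician with unlimited quantum memory must announce a decision after each copy. Classically, the Chernoff exponent is then attained at all sample sizes at once. We show that this fails for the quantum Chernoff exponent $\xi$ of every noncommuting pair of faithful states. The optimal exponent is the Chernoff distance of the sandwiched Rényi divergences. It is at least $2\xi/3$, and this constant is sharp.

For such pairs, $\xi$ cannot be attained even at two sample sizes in a fixed ratio greater than one. For any fixed number of decisions at proportional sample sizes, we determine all jointly attainable error exponents by a scalar recursion based on the $\alpha$–$z$ Rényi divergences.

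**1. Introduction.** When i.i.d. data accumulate over time, one often has to report which of two hypotheses is currently preferred and then continue sampling. In classical statistics such reports cost nothing. The maximum likelihood decision can be recomputed after each observation, and its error probability decays with the exponent found by Chernoff [8].

For two quantum states $\rho_0,\rho_1$, the optimal exponent of a single decision is
$$\xi=\max_{0\le s\le1}\bigl(-\log\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]\bigr).$$
The lower bound on the error is due to Nussbaum and Szkoła [16], and the upper bound to Audenaert et al. [3]. Recently, Cheng and Liu [7] showed that the distributions introduced in [16] determine the error within a factor of two. Nuradha et al. [15] found the exact prefactor under regularity conditions.

These results concern a sequence of tests, one for each sample size. The tests need not be compatible, however, since a decision at size $n$ disturbs the copies needed at size $2n$. We ask what the bound of [16] becomes when the whole sequence must be carried out on one sample.

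For pure states nothing is lost, since adaptive single-copy measurements are optimal [1]. Hayashi [9] determined the exponent of such measurements for mixed states. Our question concerns protocols with arbitrary quantum memory. It also differs from sequential testing [12, 13], where a single decision is made at a random time, and from the information–disturbance trade-off of [6], where disturbance is measured by fidelity.

One might expect a decision which is almost surely correct to be harmless. Our first result is that it is not: with a decision after every copy, no protocol has a better exponent than measuring disjoint blocks and keeping only the outcomes. We then characterize the schedules of decisions along which $\xi$ survives. Both results rest on an exact solution for finitely many decisions.

The proof refines the construction of [16] by retaining the individual principal angles between eigenspaces. This leads to the $\alpha$–$z$ divergences [4]. Verhagen, Tomamichel and Haapasalo [17] showed that these govern large-sample conversions between pairs which are direct sums of pure pairs. A reduction to rank-one pairs for a single decision appears in [15]. Our lower bound uses a different such reduction. The matching upper bound requires a measurement which announces a decision and leaves the best possible pair of states behind, on the exponential scale.

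The theorems are stated in Section 2. Sections 3 and 4 treat finitely many decisions, and Section 5 derives the consequences. The measurement is constructed in the Appendix.

**2. Mathematical setting and the main theorems.** Throughout, $\rho_0,\rho_1$ are density matrices on $\mathcal H=\mathbb C^d$ with $\rho_0\rho_1\ne0$. We write $\rho^0$ for the support projection, $\|\cdot\|_p$ for the Schatten norm, and $\vee,\wedge$ for maximum and minimum.

Let $0=n_0<n_1<n_2<\cdots$ be a finite or infinite *schedule*. A *repeated test* is a family of positive operators $M_h$ on $\mathcal H^{\otimes n_k}$, indexed by histories $h\in\{0,1\}^k$, such that
$$M_\varnothing=1,\qquad M_{h0}+M_{h1}=M_h\otimes\mathbf 1.\tag{1}$$
Under $\rho_i$, the first $k$ decisions are $h$ with probability $\operatorname{Tr}[\rho_i^{\otimes n_k}M_h]$. Every protocol which announces its $k$th decision before receiving copy $n_k+1$ defines such a family, whatever memory it uses. Ignoring some decisions gives a repeated test for a subschedule. The errors of the $k$th decision are
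$$\alpha_k=\sum_{h\in\{0,1\}^{k-1}}\operatorname{Tr}[\rho_0^{\otimes n_k}M_{h1}],\qquad \beta_k=\sum_{h\in\{0,1\}^{k-1}}\operatorname{Tr}[\rho_1^{\otimes n_k}M_{h0}].$$

For an infinite schedule, rates $R_0,R_1\ge0$ are *sustained* if one repeated test satisfies
$$\alpha_k\le e^{-n_kR_0+o(n_k)},\qquad\beta_k\le e^{-n_kR_1+o(n_k)}\qquad(k\to\infty).$$
A single rate $R$ is sustained if $(R,R)$ is, that is, if the Bayesian error $(\alpha_k+\beta_k)/2$ decays with exponent at least $R$.

For finite schedules, fix times $0=t_0<t_1<\dots<t_K$. Let $n\to\infty$ through any infinite set of integers, with $n_k=t_kn+o(n)$. We write $\lesssim$ for an inequality up to a factor $e^{o(n)}$. Exponents $r_k,r_k'\ge0$ are *attainable* if there are repeated tests, one for each $n$, with
$$\alpha_k\lesssim e^{-nr_k},\qquad\beta_k\lesssim e^{-nr_k'},\qquad k=1,\dots,K.$$

All answers are expressed through the continuous function
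$$\Psi(a,b)=-\log\bigl\|\rho_0^{a/2}\rho_1^{b/2}\bigr\|_{2/(a+b)}^2,\qquad a,b\in[0,1],$$
with the operator norm at $a=b=0$. For $z=1/(a+b)$ and $s=b/(a+b)$,
$$\frac{\Psi(a,b)}{a+b}=-\log\operatorname{Tr}\bigl[(\rho_0^{(1-s)/(2z)}\rho_1^{s/z}\rho_0^{(1-s)/(2z)})^z\bigr].\tag{2}$$
Up to normalization, this is the $\alpha$–$z$ divergence. The line $a+b=1$ gives $\psi(s):=\Psi(1-s,s)$, whose maximum is $\xi$. The edges $a\vee b=1$ give the sandwiched divergences [14, 18], and we put
$$\tilde\xi=\max_{a\vee b=1}\frac{\Psi(a,b)}{a+b}.$$

THEOREM 2.1 (Chernoff bound for repeated decisions). *Suppose $n_{k+1}/n_k\to1$, for instance $n_k=k$. Then $(R_0,R_1)$ is sustained if and only if*
$$aR_0+bR_1\le\Psi(a,b)\quad\text{for some }a,b\in[0,1]\text{ with }a\vee b=1.\tag{3}$$
*In particular, the largest sustained rate is $\tilde\xi$. Moreover, $\frac23\xi\le\tilde\xi\le\xi$, and $\frac23$ cannot be increased, even for $d=2$.*

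The sufficiency of (3) is a routine application of pinching (cf. [10]). The new assertion is its necessity.

THEOREM 2.2. (i) *If the states commute, or if $\xi\in\{\psi(0),\psi(1)\}$, then $\tilde\xi=\xi$, and $\xi$ is sustained along every schedule.*

(ii) *In all other cases, which include all noncommuting faithful pairs, $\tilde\xi<\xi$. For no $\Delta>0$ are the exponents $r_k=r_k'=t_k\xi$ attainable at the times $t_1=1$, $t_2=1+\Delta$. The rate $\xi$ is sustained along an infinite schedule if and only if the ratios $n_l/n_k$, $l>k\to\infty$, have no limit point in $(1,\infty)$.*

Thus in case (ii), $\xi$ is sustained along $n_k=k!$ but not along $n_k=2^k$. We do not compute the best rate for the latter schedule.

To treat finite schedules, define
$$I(x,y)=\max_{a,b\in[0,1]}\{\Psi(a,b)+(1-a)x+(1-b)y\},\qquad x,y\ge0.$$
This function is convex and continuous, and $I(x,y)\ge x+y$ because $\Psi(0,0)\ge0$. With $\Delta_k=t_k-t_{k-1}$, define functions on $\mathbb R^2$ by backward recursion:
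$$\begin{aligned}
g_K(X,Y)&=X+Y,\\
f_k(X,Y)&=g_k(X\vee r_k,Y)\wedge g_k(X,Y\vee r_k'),\\
g_{k-1}(X,Y)&=(X+Y)\vee\sup_{x,y\ge0}\{f_k(X+\Delta_kx,Y+\Delta_ky)-\Delta_kI(x,y)\}.
\end{aligned}\tag{4}$$
By induction, these functions are finite, and they are nondecreasing and 1-Lipschitz in each variable. They are at least $X+Y$, with equality when $X\vee Y\ge C:=\max_k(r_k\vee r_k')$.

THEOREM 2.3. *The exponents $(r_k,r_k')_{k\le K}$ are attainable if and only if $g_0(0,0)=0$.*

The simplest case shows how values of $z$ between $\frac12$ and $1$ enter.

COROLLARY 2.4. *Suppose $\Psi(a,b)=\Psi(b,a)$, as holds for qubit states with equal spectra. Let $t_1=1$ and $t_2=1+\Delta$. Then $r_1=r_1'=r$ and $r_2=r_2'=R$ are attainable if and only if $r\le\xi$, $R\le(1+\Delta)\xi$ and*
$$R\le\max_{0\le s\le1}\Bigl\{\Psi\bigl(\tfrac{1+s}2,\tfrac{1+s}2\bigr)-sr+\Delta\psi(s)\Bigr\}.$$

**3. Proof of the lower bound.** Let $E_\lambda$ and $F_\gamma$ be the spectral projections of $\rho_0^{\otimes m}$ and $\rho_1^{\otimes m}$. There are at most $(m+1)^d$ of each. Consider the singular value decomposition
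$$E_\lambda F_\gamma=\sum_jc_j|\varphi_j\rangle\langle\chi_j|,\qquad 1\ge c_1\ge c_2\ge\dots>0.\tag{5}$$
Here $\varphi_j\in\operatorname{ran}E_\lambda$, $\chi_j\in\operatorname{ran}F_\gamma$ and $\langle\varphi_j|\chi_j\rangle=c_j$. The distributions of [16] give $(\lambda,\gamma)$ the masses $\lambda\sum c_j^2$ and $\gamma\sum c_j^2$.

For $\lambda,\gamma>0$ and an index $j$ in (5), we define a *type* $(x,y,w)$ by
$$e^{-mx}=j\lambda,\qquad e^{-my}=j\gamma,\qquad e^{-mw}=j^2\lambda\gamma c_j^2.$$
Then $x,y\in[0,\Lambda]$, where $e^{-\Lambda}$ is the least positive eigenvalue occurring in $\rho_0$ or $\rho_1$.

LEMMA 3.1. *For $a,b\in[0,1]$, the minimum of $w-(1-a)x-(1-b)y$ over the types on $m$ copies is at least $\Psi(a,b)$, and tends to $\Psi(a,b)$ as $m\to\infty$.*

PROOF. Put $p=2/(a+b)\in[1,\infty]$. Then
$$e^{-m(w-(1-a)x-(1-b)y)/2}=\lambda^{a/2}\gamma^{b/2}j^{1/p}c_j.$$
Since $\sum_{j\le d^m}1/j\le1+m\log d$,
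$$\max_jj^{1/p}c_j\le\|E_\lambda F_\gamma\|_p\le(1+m\log d)\max_jj^{1/p}c_j.$$
The matrix $Z=(\rho_0^{a/2}\rho_1^{b/2})^{\otimes m}$ has $p$-norm $e^{-m\Psi(a,b)/2}$. It is the sum of the blocks $E_\lambda ZF_\gamma=\lambda^{a/2}\gamma^{b/2}E_\lambda F_\gamma$ with $\lambda,\gamma>0$. Its norm therefore lies between the largest block norm and $(m+1)^{2d}$ times that norm. $\square$

In particular, every type satisfies $w\ge I(x,y)$. The lemma and the definition of $I$ then give
$$\Psi(a,b)=\min_{x,y\ge0}\{I(x,y)-(1-a)x-(1-b)y\},\tag{6}$$
with a minimizer in $[0,\Lambda]^2$. Hence $\Psi$ is concave, and nondecreasing in each variable.

Call a pair of equally sized matrices $(U,V)$ *subordinate* on $m$ copies if $UU^*\le\rho_0^{\otimes m}$ and $VV^*\le\rho_1^{\otimes m}$.

LEMMA 3.2. *For $x,y\ge0$ there are subordinate pairs $(U_m,V_m)$ with*
$$\|U_m\|_2^2\le e^{-mx+o(m)},\quad\|V_m\|_2^2\le e^{-my+o(m)},\quad|\operatorname{Tr}U_m^*V_m|^2\ge e^{-mI(x,y)-o(m)}.$$

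PROOF. Let $\mathcal R\subset\mathbb R^3$ consist of the triples $(x,y,w)$ for which such pairs exist with $w$ in place of $I(x,y)$. It is closed by a diagonal argument, and convex by taking tensor products.

Every type belongs to $\mathcal R$. Indeed, take tensor powers of $U=\sqrt\lambda(\varphi_1,\dots,\varphi_j)$ and $V=\sqrt\gamma(\chi_1,\dots,\chi_j)$, for which $\operatorname{Tr}U^*V\ge j\sqrt{\lambda\gamma}\,c_j$. Use $(\rho_0^{1/2},\rho_1^{1/2})$ on the boundedly many remaining copies.

The set $\mathcal R$ is stable under adding positive multiples of $(-1,0,0)$ and $(0,-1,0)$. By scaling $U_m$ or $V_m$ down, the same holds for $(1,0,1)$ and $(0,1,1)$. So any nonzero linear functional bounded below on $\mathcal R$ is a positive multiple of $w-(1-a)x-(1-b)y$ for some $a,b\in[0,1]$.

By Lemma 3.1, the infimum of the latter functional on $\mathcal R$ is at most $\Psi(a,b)$. Its value at $(x,y,I(x,y))$ is at least $\Psi(a,b)$. This point therefore cannot be strictly separated from $\mathcal R$, and so belongs to it. $\square$

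PROOF OF THEOREM 2.3, NECESSITY. Take repeated tests attaining the exponents. We prove the following claim by backward induction on $k$. If $h\in\{0,1\}^k$, and subordinate pairs $(U,V)$ on $n_k$ copies satisfy
$$\operatorname{Tr}U^*M_hU\lesssim e^{-nX},\qquad\operatorname{Tr}V^*M_hV\lesssim e^{-nY},$$
then $|\operatorname{Tr}U^*M_hV|^2\lesssim e^{-ng_k(X,Y)}$.

The Cauchy–Schwarz inequality always gives the exponent $X+Y$, which settles $k=K$. Assume the claim for $k$, and let $h,U,V$ satisfy its hypothesis for $k-1$. Fix $x,y\ge0$. Take $(U_m,V_m)$ from Lemma 3.2 with $m=n_k-n_{k-1}$, and put
$$\tilde U=U\otimes U_m,\quad\tilde V=V\otimes V_m,\quad\tilde X=X+\Delta_kx,\quad\tilde Y=Y+\Delta_ky.$$
As $M_{hi}\le M_h\otimes\mathbf 1$, both histories $hi$ satisfy the hypothesis with $\tilde U,\tilde V,\tilde X,\tilde Y$. In addition,
$$\operatorname{Tr}\tilde U^*M_{h1}\tilde U\le\alpha_k,\qquad\operatorname{Tr}\tilde V^*M_{h0}\tilde V\le\beta_k.$$
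So we may use $\tilde X\vee r_k$ for $h1$ and $\tilde Y\vee r_k'$ for $h0$, which gives
$$|\operatorname{Tr}\tilde U^*M_{hi}\tilde V|^2\lesssim e^{-nf_k(\tilde X,\tilde Y)},\qquad i=0,1.$$
By (1), these two traces add up to $\operatorname{Tr}[U^*M_hV]\operatorname{Tr}[U_m^*V_m]$. Hence $|\operatorname{Tr}U^*M_hV|^2$ has exponent at least $f_k(\tilde X,\tilde Y)-\Delta_kI(x,y)$. Taking the supremum over $x,y$ proves the claim for $k-1$.

Finally, $k=0$ and $U=V=1$ give $g_0(0,0)\le0$. $\square$

**4. Proof of attainability.** Write $\|u\|_A^2=\langle u|Au\rangle$. A *gauge* is a function $\omega\colon[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, such that
$$\omega(\mu,\nu)\le\mu\nu,\qquad\omega(\kappa\mu,\kappa'\nu)\ge\kappa\kappa'\omega(\mu,\nu)\quad(0\le\kappa,\kappa'\le1).\tag{7}$$
The following lemma is proved in the Appendix.

LEMMA 4.1. *Let $\omega$ be a gauge, $D\ge1$, and $N\ge1$ an integer. Let $A,B\ge4^{-N}\mathbf 1$ be matrices such that*
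$$|\langle u|v\rangle|\le D\bigl[\omega(\|u\|\wedge1,\|v\|)\vee\omega(\|u\|,\|v\|\wedge1)\bigr]\tag{8}$$
*whenever $\|u\|_A,\|v\|_B\le1$. Then there are positive definite $T_0,T_1$ with $T_0+T_1=\mathbf 1$, $T_1\le\Gamma A$ and $T_0\le\Gamma B$, such that for the same $u,v$,*
$$|\langle u|T_iv\rangle|\le\Gamma\,\omega(\|u\|_{T_i},\|v\|_{T_i}),\qquad i=0,1.\tag{9}$$
*Here $\Gamma$ is a fixed power of $2DN$, independent of the dimension.*

Each function $f$ in (4) defines a gauge, vanishing on the axes, by
$$\omega_f(e^{-nX/2},e^{-nY/2})=e^{-nf(X,Y)/2}.$$
Let $N=O(n)$ be the least positive integer with $4^{-N}\le e^{-nC}$. Then
$$\omega_f(\mu,\nu)=\mu\nu\qquad\text{if }\mu\wedge\nu\le2^{-N}.\tag{10}$$

A pair of positive matrices $(\sigma_0,\sigma_1)$, depending on $n$, is *$f$-separated* if there are $A,B\ge\mathbf 1$ with $\operatorname{Tr}\sigma_0A\lesssim1$, $\operatorname{Tr}\sigma_1B\lesssim1$ and
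$$|\langle u|v\rangle|\lesssim\omega_f(\|u\|,\|v\|)\quad\text{uniformly for }\|u\|_A,\|v\|_B\le1.$$

LEMMA 4.2. *If $(\sigma_0,\sigma_1)$ is $g_{k-1}$-separated and $m=n_k-n_{k-1}$, then $(\sigma_0\otimes\rho_0^{\otimes m},\sigma_1\otimes\rho_1^{\otimes m})$ is $f_k$-separated.*

PROOF. We use decompositions of $\mathbf 1$ into polynomially many terms $cUV^*$, where $0\le c\le1$ and $U,V$ are contractions. Relative to a pair $(\sigma_0,\sigma_1)$, a term has *weights* $\mu,\nu$ if $\|\sigma_0^{1/2}U\|_2\lesssim\mu$ and $\|\sigma_1^{1/2}V\|_2\lesssim\nu$. All estimates are uniform over the terms.

First consider the given pair. Let $E_i$ be the spectral projection of $A^{1/2}$ for $[2^i,2^{i+1})$ if $0\le i<N$, and for $[2^N,\infty)$ if $i=N$. Define $F_j$ likewise from $B$. Write each nonzero $E_iF_j$ as $cUV^*$ with $c=\|E_iF_j\|_\infty$, $U=E_iF_j/c$ and $V=F_j$. This term has weights $\mu=2^{-i}$, $\nu=2^{-j}$, and
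$$c\mu\nu\lesssim\omega_{g_{k-1}}(\mu,\nu).$$
For $i,j<N$ this follows from separation, applied to vectors of lengths $\mu/2$ and $\nu/2$ in the two ranges. Otherwise it follows from (10).

For the $m$ new copies, cut each sum (5) into the index ranges $[j,2j)$, $j=1,2,4,\dots$, including the cases $\lambda\gamma=0$. This gives terms with $c=c_j$ and weights $\sqrt{j\lambda},\sqrt{j\gamma}$. If both weights are positive, they equal $e^{-mx/2},e^{-my/2}$ for a type, and $c\mu\nu\le e^{-mI(x,y)/2}$.

Take the tensor product of the two decompositions, multiplying coefficients and weights. By (4),
$$g_{k-1}(X,Y)+\Delta_kI(x,y)\ge f_k(X+\Delta_kx,Y+\Delta_ky).$$
Since $x,y\in[0,\Lambda]$ and $f_k$ is Lipschitz, each product term with positive weights satisfies
$$c\mu\nu\lesssim\omega_{f_k}(\mu,\nu).\tag{11}$$
Now raise every weight below $2^{-N}$ to $2^{-N}$. By (10), inequality (11) then holds for all terms.

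Put $A'=\mathbf 1+\sum\mu^{-2}UU^*$ and $B'=\mathbf 1+\sum\nu^{-2}VV^*$. These satisfy the trace conditions. If $\|u\|_{A'},\|v\|_{B'}\le1$, then (7) and (11) give
$$|\langle u|v\rangle|\le\sum c\,(\mu\wedge\|u\|)(\nu\wedge\|v\|)\lesssim\omega_{f_k}(\|u\|,\|v\|).\qquad\square$$

PROOF OF THEOREM 2.3, SUFFICIENCY. We construct operators $W_h$ such that, for each $h\in\{0,1\}^k$, the pair $(W_h\rho_i^{\otimes n_k}W_h^*)_{i=0,1}$ is $g_k$-separated.

Start with $W_\varnothing=1$. Since $g_0(0,0)=0$, the Lipschitz property gives $g_0(X,Y)=X+Y$ for $X,Y\ge0$. So the scalar pair $(1,1)$ is $g_0$-separated, with $A=B=1$.

Let $h$ have length $k-1$, and append the next $n_k-n_{k-1}$ copies. By Lemma 4.2, the resulting pair $(\sigma_0,\sigma_1)$ is $f_k$-separated, say by $A,B$. With $\varepsilon=e^{-nr_k/2}$ and $\varepsilon'=e^{-nr_k'/2}$, the definition of $f_k$ reads
$$\omega_{f_k}(\mu,\nu)=\omega_{g_k}(\mu\wedge\varepsilon,\nu)\vee\omega_{g_k}(\mu,\nu\wedge\varepsilon').$$
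Hence Lemma 4.1 applies, with $D=e^{o(n)}$, to the matrices $\varepsilon^2A$, $\varepsilon'^2B$ and the gauge $\omega_{g_k}(\varepsilon\mu,\varepsilon'\nu)/(\varepsilon\varepsilon')$. It yields $T_0,T_1$ with
$$\operatorname{Tr}\sigma_0T_1\lesssim e^{-nr_k},\qquad\operatorname{Tr}\sigma_1T_0\lesssim e^{-nr_k'},\tag{12}$$
and with $|\langle u|T_iv\rangle|\lesssim\omega_{g_k}(\|u\|_{T_i},\|v\|_{T_i})$ for $\|u\|_A,\|v\|_B\le1$.

Set $W_{hi}=T_i^{1/2}(W_h\otimes\mathbf 1)$. The last estimate shows that the pair for $hi$ is $g_k$-separated by $T_i^{-1/2}AT_i^{-1/2}$ and $T_i^{-1/2}BT_i^{-1/2}$, both of which are at least $\mathbf 1$.

The operators $M_h=W_h^*W_h$ satisfy (1). Summing (12) over the $2^{k-1}$ histories gives the required bounds on $\alpha_k$ and $\beta_k$. $\square$

**5. Proofs of the remaining results.** By Araki's inequality [2], for positive matrices $P,Q$ the function
$$z\mapsto\operatorname{Tr}[(P^{1/(2z)}Q^{1/z}P^{1/(2z)})^z]$$
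is nonincreasing on $(0,\infty)$. It is strictly decreasing unless $P$ and $Q$ commute (cf. Hiai [11]). Indeed, it is real analytic because the inner matrix has constant rank, and its values at $1$ and $2$ differ by $\frac12\|[P^{1/2},Q^{1/2}]\|_2^2$. In view of (2),
$$\Psi(a,b)\le(a+b)\xi\qquad\text{for }a+b\ge1,\tag{13}$$
with strict inequality if $a+b>1$ and the states do not commute.

PROOF OF THEOREM 2.1. 1. *Necessity.* We use a potential argument in the spirit of Blackwell's approachability theorem [5]. Suppose $(R_0,R_1)$ is sustained, but
$$\delta:=\min_{a\vee b=1}\{aR_0+bR_1-\Psi(a,b)\}>0.$$
Fix $K$, and retain only the first decisions made at or after $n,2n,\dots,Kn$. As $n_{k+1}/n_k\to1$, Theorem 2.3 gives $g_0(0,0)=0$ for $t_k=k$, $r_k=kR_0$ and $r_k'=kR_1$.

Let $\phi(t)=0$ for $t\le0$ and $\phi'(t)=(t/\sqrt K)\wedge1$ for $t\ge0$. Starting from $(0,0)$, we construct points $(X_k,Y_k)$ such that
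$$X_k\ge kR_0\quad\text{or}\quad Y_k\ge kR_1.\tag{14}$$
Given the $k$th point, put
$$a=1-\phi'(kR_0-X_k),\qquad b=1-\phi'(kR_1-Y_k).$$
By (14), $a\vee b=1$. Choose a minimizer $(x,y)\in[0,\Lambda]^2$ in (6). Let $(X_{k+1},Y_{k+1})$ be an argument of $g_{k+1}$ which attains the minimum defining $f_{k+1}(X_k+x,Y_k+y)$. Then (14) holds for $k+1$, and
$$X_{k+1}\ge X_k+x,\quad Y_{k+1}\ge Y_k+y,\quad g_{k+1}(X_{k+1},Y_{k+1})\le g_k(X_k,Y_k)+I(x,y).$$

Consider
$$\Phi_k=g_k(X_k,Y_k)-k(R_0+R_1)+\phi(kR_0-X_k)+\phi(kR_1-Y_k).$$
The function $\phi$ is nondecreasing, and $\phi'$ is $K^{-1/2}$-Lipschitz. With $\Theta=\Lambda\vee R_0\vee R_1$, we obtain
$$\begin{aligned}
\Phi_{k+1}-\Phi_k&\le I(x,y)-R_0-R_1+(1-a)(R_0-x)+(1-b)(R_1-y)+\Theta^2/\sqrt K\\
&=\Psi(a,b)-aR_0-bR_1+\Theta^2/\sqrt K\\
&\le-\delta+\Theta^2/\sqrt K.
\end{aligned}$$
Now $\Phi_0=0$, while $\phi(t)\ge t-\sqrt K/2$ gives $\Phi_K\ge-\sqrt K$. Hence $\delta\le(1+\Theta^2)/\sqrt K$ for every $K$, a contradiction.

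2. *Sufficiency.* By symmetry, suppose (3) holds with $a=1$. Put $s=b/(1+b)$ and $S=\rho_1^{b/2}\rho_0\rho_1^{b/2}$. Then
$$\operatorname{Tr}S^{1-s}=e^{-\Psi(1,b)/(1+b)}\le e^{-\bar R},\qquad\bar R=(1-s)R_0+sR_1.$$
Measure a block of $m$ copies in an eigenbasis of $\rho_1^{\otimes m}$ which diagonalizes every $F_\gamma\rho_0^{\otimes m}F_\gamma$. Compression does not increase ordered eigenvalues, so the outcome distributions $p_m,q_m$ satisfy
$$\sum_{q_m>0}p_m^{1-s}q_m^s=\sum_{\gamma>0}\operatorname{Tr}[(F_\gamma S^{\otimes m}F_\gamma)^{1-s}]\le(m+1)^de^{-m\bar R}.$$

Use consecutive blocks of lengths $1,2,3,\dots$. After $n$ copies there are $O(\sqrt n)$ complete blocks, covering $n-O(\sqrt n)$ copies. Let $p,q$ be the joint distributions of their outcomes, and announce $1$ if $e^{nR_1}q>e^{nR_0}p$. The errors $\alpha,\beta$ of this decision satisfy
$$e^{nR_0}\alpha+e^{nR_1}\beta=\sum(e^{nR_0}p)\wedge(e^{nR_1}q)\le e^{n\bar R}\sum_{q>0}p^{1-s}q^s\le e^{O(\sqrt n\log n)}.$$
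This construction applies to every schedule.

3. *Comparison with $\xi$.* Inequality (13) gives $\tilde\xi\le\xi$. By symmetry, suppose $\psi(s)=\xi$ for some $s\le\frac12$. Monotonicity of $\Psi$ gives
$$\tilde\xi\ge\frac{\Psi(1,s)}{1+s}\ge\frac{\psi(s)}{1+s}\ge\tfrac23\xi.$$

For sharpness, take qubit states with eigenvalues $1-c^4,c^4$, whose leading eigenvectors have overlap $c\to0$. In the two eigenbases, the entries of $\rho_0^{a/2}\rho_1^{b/2}$ have orders $c$, $c^{2a}$, $c^{2b}$ and $c^{1+2a+2b}$. Uniformly in $a,b$,
$$\Psi(a,b)=\min(1,2a,2b)\log c^{-2}+O(1).$$
Thus $\xi=\log c^{-2}+O(1)$ and $\tilde\xi=\frac23\log c^{-2}+O(1)$. $\square$

For the last two proofs we evaluate (4) with $t_1=1$, $t_2=1+\Delta$, $r_1=r_1'=r$ and $r_2=r_2'=R$. Here $f_2(X,Y)=(X+Y)\vee(R+(X\wedge Y))$. Write $X\wedge Y=\min_{0\le s\le1}\{sX+(1-s)Y\}$. The minimax theorem and (6) then give $g_1=(X+Y)\vee H$, where
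$$H(X,Y)=R+\min_{0\le s\le1}\{sX+(1-s)Y-\Delta\psi(s)\}.\tag{15}$$
By Theorem 2.3, attainability is equivalent to $I\ge f_1$ on $[0,\infty)^2$.

PROOF OF THEOREM 2.2. For commuting states, (2) does not depend on $z$. Also, $\psi(0)$ and $\psi(1)$ occur in the maximum defining $\tilde\xi$. Together with step 2 above, this proves (i).

In case (ii), the strict form of (13) gives $\tilde\xi<\xi$. Noncommuting faithful pairs belong to this case, since they have $\psi(0)=\psi(1)=0<\psi(\frac12)$.

Suppose that $r=\xi$ and $R=(1+\Delta)\xi$ are attainable. Then $I(x,y)\ge H(\xi,y)\wedge H(x,\xi)$. So at every point of $[0,\Lambda]^2$, at least one of the convex functions
$$I(x,y)-(1-a)x-(1-b)y-(a+b)\xi-\Delta(\xi-\psi(s))$$
is nonnegative, where $s\in[0,1]$ and $(a,b)$ is either $(1,s)$ or $(1-s,1)$.

By the minimax theorem, some probability mixture of these functions is nonnegative on the whole square. Denote means under this mixture by bars. Then (6) gives
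$$\Psi(\bar a,\bar b)\ge(\bar a+\bar b)\xi+\Delta\bigl(\xi-\overline{\psi(s)}\bigr).$$
Since $\bar a+\bar b\ge1$, (13) forces $\psi(s)=\xi$ almost surely. In case (ii) this implies $0<s<1$ almost surely, and hence $\bar a+\bar b>1$. This contradicts the strict form of (13).

If $\xi$ were sustained along a schedule whose ratios have a limit point $1+\Delta\in(1,\infty)$, the corresponding pairs of decisions would attain the exponents just excluded.

Conversely, suppose there is no such limit point. Put $k_1=1$, and let $k_{j+1}$ be the first index with $n_{k_{j+1}}\ge2n_{k_j}$. Then
$$n_{k_{j+1}}/n_{k_j}\to\infty,\qquad n_{k_{j+1}-1}/n_{k_j}\to1.$$
At decision $k_j$, apply the Holevo–Helstrom test to the $m=n_{k_j}(1-o(1))$ copies not yet measured. Repeat its answer until decision $k_{j+1}$. By [3], its two errors sum to at most $e^{-m\xi}$, so $\xi$ is sustained. $\square$

PROOF OF COROLLARY 2.4. Since $g_1$ is symmetric and nondecreasing,
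$$f_1(x,y)=g_1(x,y)\vee g_1(r,x\wedge y).$$
Attainability therefore means that $I(x,y)$ dominates the three functions $r+(x\wedge y)$, $H(x,y)$ and $H(r,x\wedge y)$. Each difference is convex and symmetric, so it suffices to check $x=y$.

By (6) and symmetry,
$$\min_{x\ge0}\{I(x,x)-(1-s)x\}=\Psi\bigl(\tfrac{1+s}2,\tfrac{1+s}2\bigr),$$
which equals $\xi$ for $s=0$. The first two conditions become $r\le\xi$ and $R\le(1+\Delta)\xi$. The third takes the stated form by (15) and the minimax theorem, as $\psi$ is concave. $\square$

## APPENDIX

PROOF OF LEMMA 4.1. We write $\preceq$ for an inequality up to a fixed power of $2DN$, and $\asymp$ if it holds in both directions. By (7), such factors can be taken out of the arguments of $\omega$. Note that (8) implies
$$|\langle u|v\rangle|\le D\,\omega(\|u\|,\|v\|)\qquad(\|u\|_A,\|v\|_B\le1).\tag{16}$$

1. *Splitting the overlap.* For $1\le i\le N$, let $E_i$ and $F_i$ be the spectral projections of $A^{-1/2}$ and $B^{-1/2}$ for $(2^{i-1},2^i]$. Applying (8) to vectors of lengths $2^{i-1}$ and $2^{j-1}$ in their ranges gives
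$$\|E_iF_j\|_\infty\le4D\,2^{-i-j}\bigl[\omega(1,2^j)\vee\omega(2^i,1)\bigr].$$
Let $S_1$ be the sum of the $E_iF_j$ with $\omega(1,2^j)\ge\omega(2^i,1)$, and $S_0$ the sum of the others. Since $\|E_iu\|\le2^i\|u\|_A$, each term of $S_1$ satisfies
$$|\langle u|E_iF_jv\rangle|\le4D\|u\|_A\,2^{-j}\|F_jv\|\,\omega(1,2^j).$$
With $L=4DN^2$, the two properties in (7) yield
$$\begin{aligned}
|\langle u|S_1v\rangle|&\le L\|u\|_A\|v\|&&\text{for all }u,v,\\
|\langle u|S_1v\rangle|&\le L\|u\|_A\,\omega(1,\|v\|)&&\text{if }\|v\|_B\le1.
\end{aligned}\tag{17}$$
The symmetric estimates hold for $S_0$.

2. *Definition of the measurement.* Let $E$ and $F$ be the spectral projections of $A^{-1/2}$ and $B^{-1/2}$ for $(20L,\infty)$. For $e\in\operatorname{ran}E$ and $f\in\operatorname{ran}F$ we have $L\|e\|_A\le\|e\|/20$ and $L\|f\|_B\le\|f\|/20$. Hence
$$|\langle e|f\rangle|=|\langle e|(S_0+S_1)f\rangle|\le\tfrac1{10}\|e\|\|f\|.\tag{18}$$
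Let $G$ be the orthogonal projection onto $\operatorname{ran}E+\operatorname{ran}F$. By (18), each vector is uniquely of the form $w=e+f+w_0$ with $Gw_0=0$. Define Hermitian operators by the forms
$$\begin{aligned}
\langle w|T_1w\rangle&=4L^2\|e\|_A^2+2\operatorname{Re}\langle e|S_1f\rangle+\|f\|^2-4L^2\|f\|_B^2+\tfrac12\|w_0\|^2,\\
\langle w|T_0w\rangle&=\|e\|^2-4L^2\|e\|_A^2+2\operatorname{Re}\langle e|S_0f\rangle+4L^2\|f\|_B^2+\tfrac12\|w_0\|^2.
\end{aligned}$$
They add up to $\mathbf 1$, commute with $G$, and equal $\frac12$ on $\ker G$.

By (17), $2|\langle e|S_1f\rangle|\le2L^2\|e\|_A^2+\frac12\|f\|^2$. Also, $4L^2\|f\|_B^2\le\|f\|^2/100$. So $T_1$ is positive definite, and
$$\|w\|_{T_1}\asymp\|e\|_A+\|f\|+\|w_0\|.$$
Now $Ew=e+Ef$, where $\|Ef\|_A\le\|f\|$. Further, $E^\perp w=E^\perp f+w_0$ is an orthogonal sum, and $\|E^\perp f\|\ge0.9\|f\|$. It follows that
$$\|w\|_{T_1}\asymp\|Ew\|_A+\|E^\perp w\|.\tag{19}$$
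Since $\|E^\perp w\|\le20L\|w\|_A$, we obtain $T_1\le\Gamma A$. By symmetry, $T_0$ is positive definite and $T_0\le\Gamma B$.

3. *A first overlap estimate.* By symmetry, it suffices to prove (9) for $i=1$. Fix $\|u\|_A,\|v\|_B\le1$, and put
$$u_1=Eu,\quad u_2=E^\perp u,\quad v_1=Fv,\quad v_2=F^\perp v,\quad\mu=\|u\|_{T_1}.$$
The components satisfy $\|u_j\|_A,\|v_j\|_B\le1$. By (19), $\|u_1\|_A+\|u_2\|\preceq\mu\preceq1$. In particular, (7) gives
$$\mu\,\omega(1,t)\preceq\omega(\mu,t),\qquad t\ge0.\tag{20}$$

Unit vectors in $\operatorname{ran}E$ have $A$-norm at most one. So (16) gives
$$\|Ev'\|\le D\,\omega(1,\|v'\|)\qquad\text{if }\|v'\|_B\le1.\tag{21}$$
Write $Gv_2=e+f$. Then $\|Gv_2\|^2=\langle e|Ev_2\rangle$, and $\|e\|\le2\|Gv_2\|$ by (18). Thus $\|Gv_2\|\le2\|Ev_2\|$. Using (21) and the symmetric argument,
$$\|Gv_2\|\preceq\omega(1,\|v\|),\qquad\|Gu_2\|\preceq\omega(\mu,1).$$
Finally, $\|v_1\|_{T_0}\preceq1\wedge\|v\|$. These estimates, (16), (17) and the Cauchy–Schwarz inequality give
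$$\begin{aligned}
|\langle u_1|T_1v_1\rangle|&=|\langle u_1|S_1v_1\rangle|\preceq\mu\,\omega(1,\|v\|),\\
|\langle u_1|T_1v_2\rangle|&\le\|u_1\|_{T_1}\|Gv_2\|\preceq\mu\,\omega(1,\|v\|),\\
|\langle u_2|T_1v_2\rangle|&\le\tfrac12|\langle u_2|v_2\rangle|+\|u_2\|\|Gv_2\|\preceq\omega(\mu,\|v\|)+\mu\,\omega(1,\|v\|),\\
|\langle u_2|T_1v_1\rangle|&\le|\langle u_2|v_1\rangle|+\|Gu_2\|\|v_1\|_{T_0}\preceq\omega(\mu,\|v\|)+\omega(\mu,1)(1\wedge\|v\|).
\end{aligned}$$
By (7) and (20), it follows that
$$|\langle u|T_1v\rangle|\preceq\omega(\mu,\|v\|).\tag{22}$$

4. *Conclusion.* It remains to replace $\|v\|$ in (22) by $\nu=\|v\|_{T_1}\le\|v\|$. If $\|E^\perp v\|\ge\|v\|/2$, then $\|v\|\preceq\nu$ by (19), and (9) follows from (22).

Otherwise, (21) gives $\|v\|\le2\|Ev\|\le2D\,\omega(1,\|v\|)$. Multiplying by $\nu/\|v\|$ and using (7), we get $\nu\le2D\,\omega(1,\nu)$. The Cauchy–Schwarz inequality and (20) now give
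$$|\langle u|T_1v\rangle|\le\mu\nu\preceq\mu\,\omega(1,\nu)\preceq\omega(\mu,\nu).\qquad\square$$
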